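# Nearly Minimax Online Node Labeling on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of the labels of $n$ graph nodes from $k$ classes, competing with the best labeling of cut weight at most $\lambda$. Zhou, Sun and Babanezhad (2023) state a bound of $O(k\sqrt{n\lambda})$ for FastONL, with the comparator's loss multiplied by $2-1/k$. Kernel bounds of this kind can exceed the minimax regret $\mathrm{Reg}^*$ of a graph by a power of $n$. We give a polynomial-time algorithm with regret $O\big(\mathrm{Reg}^*\log\log(16n/\mathrm{Reg}^*)\big)$ for every weighted graph, every $\lambda$ and every $k$, with no multiplier on the comparator's loss. The main step shows that the linear programming relaxation of the cut constraint increases Rademacher complexity by at most a doubly logarithmic factor. We also prove that the number of classes changes $\mathrm{Reg}^*$ by at most a factor of four. A faster variant takes $O(k\log(nk))$ operations per prediction after nearly linear preprocessing and is minimax up to a polylogarithmic factor.

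## 1 Introduction

In online node labeling, the nodes of a known graph arrive one at a time, and a learner predicts each label before seeing it. For example, a service may guess which of $k$ topics interests each user of a social network. Neighbors tend to agree, but many users are exceptions. The natural goal is therefore small *regret*: the learner should make few more mistakes than the best labeling that cuts little edge weight.

There are two main approaches. Tree methods are fast, but their standard guarantees count mistakes in terms of the cut of the observed labels (Herbster et al., 2008; Cesa-Bianchi et al., 2013). Relaxation methods control regret by enlarging the comparator class to a tractable convex set (Rakhlin & Sridharan, 2015; 2017). Zhou et al. (2023) made an ellipsoidal relaxation scalable through local approximation of its kernel. For $\lambda=n^\gamma$, their main theorem states
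$$
\mathbb E[\text{mistakes}]\le \Big(2-\frac1k\Big)\cdot(\text{comparator's mistakes})+O\big(k\sqrt{n^{1+\gamma}}\big).
$$

The multiplier in this bound allows linear regret on noisy labels, and the additive term grows with $k$. Moreover, the best possible regret depends strongly on the graph: it is of order $\sqrt{n\lambda}$ on a path and $\sqrt n+\lambda$ on an expander. We ask whether one efficient algorithm can approach the minimax regret $\mathrm{Reg}^*$ of whichever graph it is given.

**Our contributions.**

- We give a polynomial-time algorithm with regret $O\big(\mathrm{Reg}^*\log\log(16n/\mathrm{Reg}^*)\big)$ on every weighted graph (Theorem 5.3). On connected unweighted graphs its regret is also $O(\sqrt{n(1+\lambda)})$, without the factor $k$ or the multiplier.
- We bound the ratio between the Rademacher complexities of the relaxed and integral cut classes, at the same budget, by the same doubly logarithmic factor (Theorem 4.2).
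- We reduce $k$ classes to two at the cost of a factor of four (Corollary 5.2).
- For large graphs, we obtain regret $O(\mathrm{Reg}^*\log^{4.5}n)$ with $O(k\log(nk))$ operations per prediction (Theorem 5.4).

The proofs appear in the appendices.

## 2 Related Work

**Online node labeling.** Mistake bounds have been derived from path embeddings (Herbster et al., 2008), low-congestion routing (Fakcharoenphol & Kijsirikul, 2008) and random spanning trees (Cesa-Bianchi et al., 2013). Huang et al. (2025) extend FastONL to subsampled graphs, with a regret bound that retains the term $\sqrt{n^{1+\gamma}}$. For a class of Littlestone dimension $d$, the optimal regret over $n\ge d$ rounds is $\Theta(\sqrt{dn})$ when instances may repeat (Alon et al., 2021; Ashkezari & Ben-David, 2026). In our setting each node appears once, and the optimal regret can be polynomially smaller.

**Relaxations and their price.** For two classes, Cover (1965) identifies the minimax regret with a Rademacher average. Attaining it by random playout (Cesa-Bianchi & Shamir, 2011; Rakhlin et al., 2012) requires optimization over cuts of bounded weight.

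The closest work is that of Rakhlin and Sridharan (2015), who use semidefinite hierarchies for this optimization. They bound regret by the complexity of a class with an enlarged budget. For cuts, the enlargement depends on the Laplacian spectrum. Their tutorial (2016) also treats a quadratic relaxation and notes that its ratio to the original complexity is left undetermined. We bound this ratio for the linear relaxation. We know of no earlier polynomial-time algorithm proved to be within even a polylogarithmic factor of $\mathrm{Reg}^*$ on all graphs.

**Techniques we borrow.** Our analysis uses region growing (Leighton & Rao, 1999; Garg et al., 1996), chaining (Dudley, 1967), and a splitting argument in the style of well-linked decompositions (Chekuri et al., 2005). Hadamard codes were used for multiclass reductions by Langford and Beygelzimer (2005). The fast variant adds up exponential potentials, as in unconstrained online learning (McMahan & Abernethy, 2013; Zhang et al., 2023). It places them on the hierarchy of Räcke et al. (2014) and on dyadic intervals of a path embedding, as in Herbster and Robinson (2019).

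## 3 Preliminaries

### 3.1 Notations and problem formulation

**Notations.** Let $G=(V,E,w)$ be an undirected graph with $n\ge2$ nodes, $m$ edges and nonnegative weights. The weight between disjoint sets is $w(S,S')$, and $w(S)=w(S,V\setminus S)$. Each of $w(S\cap A)$, $w(S\cup A)$ and $w(S\setminus A)$ is at most $w(S)+w(A)$. Also
$$
w(S\cap A)+w(S\setminus A)\le w(S)+2w(A). \tag{1}
$$
For $g\in\mathbb R^V$, put $g(S)=\sum_{v\in S}g_v$. The vector $\epsilon$ is uniform on $\{\pm1\}^V$. The symbol $\lesssim$ hides an absolute constant.

**Problem formulation.** For a labeling $f$, let $\mathrm{cut}(f)$ be the weight of the edges whose endpoints have different labels. For $k\ge2$ and $\lambda\ge0$, define
$$
\mathcal F_\lambda=\{f:V\to[k]\ :\ \mathrm{cut}(f)\le\lambda\}.
$$
The learner knows $G$, $k$ and $\lambda$. In round $t=1,\dots,n$, an adversary presents a new node $v_t$. The learner draws $\hat y_t$ from a distribution $q_t$ and then sees $y_t$. The adversary may use the history and $q_t$, but not the current draw. The regret is
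$$
\mathrm{Reg}=\mathbb E\Big[\sum_t\mathbf 1\{\hat y_t\ne y_t\}-\min_{f\in\mathcal F_\lambda}\sum_t\mathbf 1\{f(v_t)\ne y_t\}\Big].
$$
The minimax regret $\mathrm{Reg}^*=\mathrm{Reg}^*(G,\lambda,k)$ is the best guarantee of any learner, regardless of running time. We may assume $\lambda>0$, since a sufficiently small positive budget defines the same class as budget zero.

**Remark 3.1.** Zhou et al. constrain $\sum_c\mathbf F_c^\top\mathbf K^{-1}\mathbf F_c$, where $\mathbf F_c$ is the indicator vector of class $c$. If $\mathbf K^{-1}$ has nonpositive off-diagonal entries, this sum equals $\mathbf 1^\top\mathbf K^{-1}\mathbf 1+\mathrm{cut}(f)$ for the weights $w_{uv}=-2(\mathbf K^{-1})_{uv}$. Our formulation thus includes every nonempty class defined by their first five kernels with diagonal normalization.

For the particular parameters in their regret theorems, $\mathbf K^{-1}\succeq(1-n^{\gamma-1})\mathbf I$, so the class with budget $n^\gamma$ is empty once $n^{1-\gamma}>2$. We therefore compare rates on the Laplacian class, which is never empty.

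### 3.2 Online relaxation

Let $\mathcal H=\{h\in\{\pm1\}^V:\mathrm{cut}(h)\le\lambda\}$. Its linear relaxation is
$$
\bar{\mathcal H}=\Big\{h\in[-1,1]^V:\sum_{uv\in E}w_{uv}|h_u-h_v|\le2\lambda\Big\}.
$$
Define
$$
r=\tfrac12\mathbb E\max_{h\in\mathcal H}\langle\epsilon,h\rangle=\mathbb E\max_{w(S)\le\lambda}\epsilon(S),
\qquad
\bar r=\tfrac12\mathbb E\max_{h\in\bar{\mathcal H}}\langle\epsilon,h\rangle .
$$
Khintchine's inequality gives $\mathbb E|\epsilon(S)|\ge\sqrt{|S|/3}$. Since $\emptyset$ and $V$ are feasible,
$$
\sqrt n/4\le r\le n/2. \tag{2}
$$

Let $H:\mathbb R^V\to\mathbb R$ be convex, and suppose that node $v_t$ receives feedback $g_t\in[-1,1]$. The *playout score* is
$$
x_t=\tfrac12\mathbb E_\epsilon\big[H(g_{<t},+1,\epsilon)-H(g_{<t},-1,\epsilon)\big]. \tag{3}
$$
The three arguments occupy the earlier nodes, the node $v_t$ and the remaining nodes. The following form of Cover's argument is standard.

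**Lemma 3.2.** *For every node order and feedback sequence, $\sum_tg_tx_t\ge H(g)-\mathbb EH(\epsilon)$, where $g\in\mathbb R^V$ is the final feedback vector.*

The support function of $\bar{\mathcal H}$ is a linear program, so it is a tractable choice of $H$. This leaves two questions.

1. How much larger than $r$ can $\bar r$ be?
2. Can scalar scores predict $k$ classes without losing a factor that grows with $k$?

Sections 4 and 5 answer them in turn.

## 4 Local approximation of cuts

The level sets of a vector in $\bar{\mathcal H}$ meet the budget only on average. We must therefore show that a cut of weight $j\lambda$ cannot correlate with random signs by much more than $jr$.

In this section and in Appendices A and B, we rescale the weights so that $\lambda=1$. Put
$$
L=\lceil\log_2(4n/r)\rceil\ge3,\qquad \ell=\ln L\ge1.
$$

### 4.1 Localization of a random cut

The first theorem confines the correlation of a cut to small cells that do not depend on the signs.

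**Theorem 4.1 (Localization).** *Let $U\subseteq V$ be nonempty with $w(U)\le1$, and let $j\ge1$. Let $T=T(\epsilon)\subseteq U$ satisfy $\mathbb Ew(T)\le j$. There is a deterministic family of disjoint cells $Q\subseteq U$ with*
$$
w(Q)\le\tfrac18,\qquad |Q|\le\frac{|U|^2}{2n},
$$
*and there are random sets $A_Q\in\{Q\cap T,\ Q\setminus T\}$, such that*
$$
\mathbb E\sum_Qw(A_Q)\lesssim\ell j,
\qquad
\mathbb E\Big(\epsilon(T)-\sum_Q|\epsilon(A_Q)|\Big)_+\lesssim\ell jr .
$$

The proof measures the distance between two nodes by the probability that $T$ separates them. Where balls in this metric grow by at most a power of $L$, cells can be cut out at a cost factor of $O(\log L)$. Scales with faster growth contribute little correlation.

### 4.2 Complexity of the relaxed class

The sets $A_Q$ may still exceed the budget. We handle this by first splitting a cut until no cheap split remains. For each resulting piece, either all the $A_Q$ are feasible or the piece is essentially contained in one cell. The size bound in Theorem 4.1 allows the second alternative to recur only $O(\ell)$ times, and each recurrence costs an additive $O(r)$.

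**Theorem 4.2 (Price of the relaxation).** *For every weighted graph and every budget,*
$$
r\le\bar r\lesssim\ell\,r .
$$

## 5 Nearly Minimax Online Node Labeling: CutONL

### 5.1 Regret analysis

Let $\bar k<2k$ be the least power of two that is at least $k$. Let $\sigma_1,\dots,\sigma_{\bar k}\in\{\pm1\}^k$ be the rows of the Walsh–Hadamard matrix, restricted to $k$ columns. Orthogonality of the columns gives
$$
\frac1{\bar k}\sum_i\sigma_i(c)\,\sigma_i=\mathbf e_c\qquad(c\in[k]). \tag{4}
$$

**Algorithm 1: CutONL$(H)$.** In each round $t$:

1. For each $i\le\bar k$, compute the score $x_{t,i}$ in (3) from the feedback $g_{1,i},\dots,g_{t-1,i}$.
2. Set $\psi_t=\bar k^{-1}\sum_ix_{t,i}\sigma_i$.
3. Predict from $q_t(c)=(\psi_t(c)-\tau_t)_+$, where $\tau_t$ makes the entries sum to one.
4. Observe $y_t$ and set $\nabla_t=\mathbf e_{y_t}-\mathbf 1_{J_t}/|J_t|$, where $J_t$ is the support of $q_t$.
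5. Set $g_{t,i}=\langle\sigma_i,\nabla_t\rangle/2\in[-1,1]$.

Step 3 is the prediction rule of Rakhlin and Sridharan (2017), and step 4 is their gradient for the case $y_t\in J_t$. Using this gradient in every round removes the multiplier on the comparator's loss.

**Theorem 5.1 (Regret for a general potential).** *Let $H$ be convex, and suppose $\langle g,h\rangle\le H(g)+b$ for all $g\in[-1,1]^V$ and $h\in\mathcal H$. Then CutONL$(H)$ has $\mathrm{Reg}\le2(\mathbb EH(\epsilon)+b)$.*

**Corollary 5.2.** *For every $k\ge2$, we have $r\le\mathrm{Reg}^*\le4r$. The lower bound holds even if the learner chooses the node order.*

We now state the main result.

**Theorem 5.3 (Regret of CutONL).** *Take $H(g)=\max_{h\in\bar{\mathcal H}}\langle g,h\rangle$, and estimate each score (3) from $n$ fresh samples of $\epsilon$. The algorithm solves at most $4kn$ linear programs of size $O(m+n)$ per round. For every weighted graph, every $\lambda\ge0$ and every $k\ge2$,*
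$$
\mathrm{Reg}\ \lesssim\ \mathrm{Reg}^*\cdot\ln\ln\frac{16n}{\mathrm{Reg}^*}.
$$
*If $G$ is connected and all edge weights are at least one, then also $\mathrm{Reg}\lesssim\sqrt{n(1+\lambda)}$.*

Thus, if the optimal regret per node is $\delta$, the algorithm achieves $O(\delta\log\log(16/\delta))$ per node, whatever the size of the graph. The cells of Section 4 are used only in the analysis.

### 5.2 A fast variant

For a family of nonempty sets $Q$ with parameters $a_Q\ge1$, put $\eta_Q=\sqrt{a_Q/|Q|}$ and
$$
H(g)=\sum_Q\frac{e^{-a_Q}}{\eta_Q}\cosh\big(\eta_Q\,g(Q)\big). \tag{5}
$$
The score then has the closed form
$$
x_t=\sum_{Q\ni v_t}\frac{e^{-a_Q}}{\eta_Q}\sinh(\eta_Q)\,\sinh(\eta_QG_Q)\,\cosh(\eta_Q)^{n_Q}. \tag{6}
$$
Here $G_Q$ is the sum of the earlier feedback in $Q$, and $n_Q$ counts the unseen nodes of $Q$ other than $v_t$. We use two families, each containing every node $O(\log n)$ times.

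**Theorem 5.4 (Regret with logarithmic prediction cost).** *Let $G$ be connected, with positive integer weights bounded by a fixed polynomial in $n$. There is an algorithm with $\tilde O(m+kn)$ preprocessing time and memory, and $O(k\log(nk))$ real operations per round, such that*
$$
\mathrm{Reg}=O\Big(\min\big\{\mathrm{Reg}^*\log^{4.5}n,\ \sqrt{n(1+\lambda)}\big\}\Big).
$$

## 6 Examples

With exact inversion, the Laplacian kernel relaxation has a bound of order $\sqrt{\operatorname{tr}\mathbf M}$. Here $\mathbf M=(\mathcal L/2\lambda+\mathbf I/2n)^{-1}$ and $\mathcal L$ is the Laplacian. The table compares orders of magnitude for unit weights and $1\le\lambda\le n$.

| Graph | $\sqrt{\operatorname{tr}\mathbf M}$ is at least | $\mathrm{Reg}^*$ and the bound for CutONL |
|---|---|---|
| Path | $n^{3/4}\lambda^{1/4}$ | $\sqrt{n\lambda}$ |
| Bounded-degree expander | $\sqrt{n\lambda}$ | $\sqrt n+\lambda$ |

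**Path.** There are $\Omega(\sqrt{n\lambda})$ Laplacian eigenvalues at most $\lambda/n$, and each contributes at least $n$ to the trace. Theorem 5.3 gives the upper bound on regret. Lemma A.2, applied to $\lceil\lambda\rceil$ nearly equal intervals, gives the lower bound.

**Expander.** All eigenvalues are $O(1)$, so the trace is $\Omega(n\lambda)$. Expansion gives $\epsilon(S)\le|\epsilon(V)|+O(w(S))$, and integration over level sets yields $\bar r=O(\sqrt n+\lambda)$. The regret of CutONL is $O(\bar r)$ by Appendix C.3. The lower bound follows from (2) and Lemma A.2 applied to $\lfloor\lambda\rfloor$ singletons.

The improvement reaches a factor of $n^{1/4}$ in both cases, at $\lambda=1$ and $\lambda=\sqrt n$ respectively.

## 7 Conclusion

The linear relaxation of the cut constraint gives nearly minimax regret on every weighted graph, for any number of classes. We do not know whether $\bar r=O(r)$ always holds, which would make CutONL optimal up to a constant. It is also open whether the doubly logarithmic guarantee can be achieved at the speed of Theorem 5.4.

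---

Appendix A proves the localization theorem, Appendix B bounds $\bar r$, and Appendix C contains the regret analysis.

## A Localization

Recall that $\lambda=1$. We use the following consequence of the Efron–Stein inequality: a function of $N$ independent signs that changes by at most $2$ when one sign flips has variance at most $N$. Put $X=\max_{w(S)\le1}|\epsilon(S)|$, so that $\mathbb EX\le2r$.

### A.1 Three lemmas

A *packing* is a family of disjoint sets $A$, each with $w(A)\le1$.

**Lemma A.1.** *There is a random variable $Y\ge0$ with $\mathbb EY\le17r$ such that, for every $\epsilon$ and every packing,*
$$
\sum_A|\epsilon(A)|\le Y+18r\sum_Aw(A).
$$

*Proof.* For $t\in\{1,2,4,\dots\}$, let $P_t$ be the maximum of $\sum_A|\epsilon(A)|$ over packings with $\sum_Aw(A)\le t$.

Separate the sets of such a packing by the sign of $\epsilon(A)$. Within each sign, start from singleton groups and merge two groups whenever both have $\sum w(A)\le1/2$. At most $2t+2\le4t$ groups remain, and the union of each has cut weight at most one. Hence $P_t\le4tX$ and $\mathbb EP_t\le8tr$.

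We have $\operatorname{Var}P_t\le n$, and $(z-a)_+\le z^2/(4a)$ for $a>0$. By (2),
$$
\mathbb E(P_t-9tr)_+\le\frac{n}{4tr}\le\frac{4r}t .
$$
So $Y=9r+\sum_t(P_t-9tr)_+$ has mean at most $17r$. Given a packing with $W=\sum_Aw(A)$, choose a power of two $t$ with $\max(1,W)\le t\le1+2W$. Then $P_t\le9tr+(P_t-9tr)_+\le Y+18rW$. ∎

**Lemma A.2.** *Every deterministic family of disjoint sets satisfies*
$$
\sum_Q\sqrt{|Q|}\lesssim r\Big(1+\sum_Qw(Q)\Big).
$$
*For a general budget, replace $w(Q)$ by $w(Q)/\lambda$.*

*Proof.* For the sets with $w(Q)\le1$, take expectations in Lemma A.1 and use $\mathbb E|\epsilon(Q)|\ge\sqrt{|Q|/3}$. Every other set has $\sqrt{|Q|}\le\sqrt n\le4r\,w(Q)$. ∎

For a pseudometric $d$ on $U$, write
$$
B(z,t)=\{x\in U:d(x,z)\le t\},\qquad \nu(x)=\sum_{y\in U}w_{xy}d(x,y).
$$
The next lemma is the standard region-growing argument.

**Lemma A.3.** *Let $W\subseteq U$, $z\in U$, $\rho>0$ and $M\ge1$. For some $t\in[2\rho,3\rho]$, the set $Q=W\cap B(z,t)$ satisfies*
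$$
\rho\,w(Q,W\setminus Q)\le\ln(M+1)\Big(\nu(Q)+\frac{\nu(B(z,3\rho))}M\Big).
$$

*Proof.* Put $Q_t=W\cap B(z,t)$, $c(t)=w(Q_t,W\setminus Q_t)$ and $a=\nu(B(z,3\rho))/M$. Let $v(t)=a+\int_{2\rho}^tc(u)\,du$.

An edge $xy$ is counted in $c$ on an interval of length at most $d(x,y)$. If it is counted at a radius at most $t$, it has an endpoint in $Q_t$. Thus $v(t)\le a+\nu(Q_t)\le(M+1)a$ for $t\le3\rho$.

If $a=0$, then $c$ vanishes almost everywhere on $[2\rho,3\rho]$. Otherwise $\int_{2\rho}^{3\rho}c/v\le\ln(M+1)$, so $\rho\,c(t)\le\ln(M+1)\,v(t)$ for some $t$. ∎

### A.2 The proof of Theorem 4.1

Let $\chi=\mathbf 1_T$, and define $d(x,y)=\Pr(\chi(x)\ne\chi(y))$ on $U$. Then $\nu(U)\le2j$. Set
$$
\rho_i=100^{-i}\ \ (0\le i\le L),\qquad K=L^{12},\qquad M=K(L+1),
$$
$$
p=\ln(M+1)\lesssim\ell,\qquad s_0=\min\{|U|^2/(2n),\ (n/r)^2\}.
$$
At level $i$, call a point $x\in U$

- *massive* if $|B(x,7\rho_i)|>s_0$;
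- *steep* if it is not massive and $|B(x,7\rho_i)|>K|B(x,\rho_i)|$;
- *regular* otherwise.

The constructions in Steps 1–3 depend on the law of $T$, but not on the outcome $\epsilon$.

**Step 1: Cells.** Let $N_i$ be a maximal set of points that are regular at level $i$ and have pairwise distances greater than $2\rho_i$.

Each $y\in U$ lies in at most $K$ of the balls $B(z,3\rho_i)$ with $z\in N_i$. Indeed, for these centers the balls $B(z,\rho_i)$ are disjoint subsets of $B(y,4\rho_i)$. Each has at least $|B(y,4\rho_i)|/K$ points, because $B(y,4\rho_i)\subseteq B(z,7\rho_i)$. Therefore
$$
\sum_i\sum_{z\in N_i}\nu(B(z,3\rho_i))\le M\nu(U). \tag{7}
$$

Start with $W=U$. For $i=0,\dots,L$ in order, and for each $z\in N_i$, apply Lemma A.3 to $(W,z,\rho_i,M)$ to obtain a candidate $Q$. Reject it if $w(Q)>1/8$. Otherwise remove it from $W$ and, if it is nonempty, declare it a *cell of level $i$*, with $\rho_Q=\rho_i$. Let $W_i$ be the set remaining after level $i$.

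Each cell has size at most $s_0$, cut weight at most $1/8$ and diameter at most $6\rho_Q$.

**Step 2: Boundaries and rejected candidates.** Let $\partial^+Q$ be the set of edges from a cell $Q$ to the set that remains just after its removal. Lemma A.3 and (7) give
$$
\sum_Q\rho_Q\,w(\partial^+Q)\le2p\,\nu(U)\le4pj .
$$
Every other edge leaving $Q$ either leaves $U$ or belongs to $\partial^+Q'$ for an earlier cell $Q'$, which has $\rho_{Q'}\ge\rho_Q$. Hence
$$
\sum_Q\rho_Q\,w(Q)\le8pj+1\le9pj. \tag{8}
$$

Define a measure $\mu$ on $U$ by adding two kinds of point masses to $2p\nu$. Each edge $e\in\partial^+Q$ adds $\rho_Qw_e$ at its endpoint outside $Q$. Each edge $e$ leaving $U$ adds $w_e$ at its endpoint in $U$. Then $\mu(U)\le9pj$.

Every candidate $Q$ with center $z\in N_i$ satisfies $\rho_iw(Q)\le\mu(B(z,3\rho_i))$. The term $2p\nu$ pays for its edges to $W\setminus Q$, by Lemma A.3, and the point masses pay for its other boundary edges.

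Suppose that $x\in W_i$ is regular at level $i$. It lies within $2\rho_i$ of some $z\in N_i$, so it belonged to the candidate of $z$. That candidate must have been rejected. Consequently
$$
\mu(B(x,5\rho_i))>\rho_i/8. \tag{9}
$$

**Step 3: Clusters.** Divide $W_i$ into *types*, using the classification at level $i$. The massive points form one type and the regular points another. For each power of two $s$ with $1\le s\le s_0$, the steep points with $s\le|B(x,7\rho_i)|<2s$ form a type. There are $O(L)$ types, since $s_0\le4^L$. In each type choose a maximal set of *anchors* with pairwise distances greater than $16\rho_i$.

We build clusters from level $L$ down to level $0$. The *blocks* of level $L$ are the singletons of $W_L$. For $i<L$, the blocks of level $i$ are the cells and clusters of level $i+1$. In each block of level $i$, mark one point, and attach the block to an anchor of that point's type within distance $16\rho_i$ of it. A *cluster of level $i$* is the union of the blocks attached to one anchor, when this union is nonempty.

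The clusters of level $i$ partition $W_i$. By downward induction, blocks of level $i$ have diameter at most $\rho_i/2$, and each cluster $C$ of level $i$ lies within $17\rho_i$ of its anchor $z_C$. The induction uses $34\rho_{i+1}\le\rho_i/2$.

**Step 4: Decomposition.** For a cell or cluster $P$ of level $i\ge1$, let $b_P=\chi(z_C)$, where $C$ is the cluster of level $i-1$ containing $P$. At level $0$, let $b_P=0$. In both cases,
$$
\Pr(\chi(x)\ne b_P)\le1700\rho_i\qquad(x\in P). \tag{10}
$$
For a cell $Q$, put $A_Q=\{x\in Q:\chi(x)\ne b_Q\}$, which is $Q\cap T$ or $Q\setminus T$. An edge leaving $A_Q$ is either an edge inside $Q$ cut by $T$, or an edge leaving $Q$ from a point of $A_Q$. By (8) and (10),
$$
\mathbb E\sum_Qw(A_Q)\le j+1700\sum_Q\rho_Qw(Q)\lesssim\ell j .
$$
This is the first assertion.

For a cluster $C$, put $\Delta_C=\chi(z_C)-b_C$. For $x\in W_L$, let $z(x)$ be the anchor of its cluster of level $L$. Telescoping along the clusters that contain each point gives
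$$
\epsilon(T)=\sum_Q\sum_{x\in Q}\epsilon_x(\chi(x)-b_Q)
+\sum_{x\in W_L}\epsilon_x\big(\chi(x)-\chi(z(x))\big)
+\sum_C\epsilon(C)\Delta_C .
$$
The first sum is at most $\sum_Q|\epsilon(A_Q)|$. The second has expected absolute value at most $17\rho_Ln\lesssim r$.

For a cluster of level $i$, we have $|\Delta_C|\le1$ and $\Pr(\Delta_C\ne0)\le1717\rho_i$. With $u=\sqrt{2|C|\ln(e/\rho_i)}$, Hoeffding's inequality yields
$$
\mathbb E|\epsilon(C)\Delta_C|\le1717\rho_iu+\int_u^\infty2e^{-t^2/(2|C|)}\,dt\lesssim\rho_i\sqrt{(i+1)|C|}.
$$
No independence between $\epsilon(C)$ and $\Delta_C$ is needed.

Suppose that a type at level $i$ has $N$ anchors, and let $D$ be the union of their clusters. By Cauchy–Schwarz, the total contribution of these clusters is at most a constant times
$$
\rho_i\sqrt{(i+1)N|D|}. \tag{11}
$$
It remains to show that (11) sums to $O(\ell jr)$ over all levels and types.

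**Step 5: Massive and regular types.** The balls of radius $8\rho_i$ about the anchors of one type are disjoint.

For the massive type, this gives $N\le|U|/s_0$, so
$$
\sqrt{N|D|}\le|U|/\sqrt{s_0}\le\max\{\sqrt{2n},\,r\}\lesssim r .
$$
Since $\sum_i\rho_i\sqrt{i+1}\lesssim1$, these types contribute $O(r)$.

For the regular type, (9) gives $N\le72pj/\rho_i$. These types contribute at most $\sum_i\sqrt{72(i+1)\rho_i\,pjn}\lesssim\sqrt{\ell j}\,r$.

**Step 6: Steep types.** Fix a steep type with parameter $s$, and write $\rho=\rho_i$. We apply Lemma A.2 twice.

First choose a common radius uniformly in $[7\rho,8\rho]$, and take the balls of that radius about the anchors. They are disjoint, and each has at least $s$ points. Their total cut weight has mean at most $\nu(U)/\rho+w(U)\le3j/\rho$. Fixing a radius that achieves this bound, we obtain
$$
N\sqrt s\lesssim rj/\rho. \tag{12}
$$

Next, each $y\in D$ lies within $\rho/2$ of the marked point $x$ of its block, and $x$ has the present type. Hence
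$$
|B(y,\rho/2)|\le|B(x,\rho)|<2s/K.
$$
In particular, any point lies in at most $2s$ of the balls $B(y,\rho/4)$ with $y\in D$, since their centers are all within $\rho/2$ of one of them.

Starting afresh from $W=U$, apply Lemma A.3 to each center $y\in D$ in turn, with parameters $\rho/12$ and $2s$, and remove every set produced. These sets are disjoint, cover $D$, and have fewer than $2s/K$ points each. Their total cut weight is at most
$$
2\cdot\frac{12}\rho\,\ln(2s+1)\cdot2\nu(U)+w(U)\lesssim Lj/\rho .
$$
Each such set $P$ has $|P|\le\sqrt{2s/K}\sqrt{|P|}$, so Lemma A.2 gives
$$
|D|\lesssim\sqrt{s/K}\;rLj/\rho. \tag{13}
$$

Multiplying (12) and (13) yields $\rho\sqrt{N|D|}\lesssim rj\sqrt L\,K^{-1/4}$. Thus (11) is $O(rjLK^{-1/4})$. There are $O(L^2)$ pairs of a level and a steep type, so their total is $O(rjL^3K^{-1/4})=O(rj)$. This proves the second assertion. ∎

## B The relaxed class: The proof of Theorem 4.2

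Call a set $S$ *solid* if every $Q$ with $w(Q)\le1/8$ satisfies
$$
\min\{w(S\cap Q),\ w(S\setminus Q)\}\le1/2 .
$$
The empty set is solid.

**Lemma B.1.** *Every set $S$ is a disjoint union of at most $1+4w(S)$ solid sets whose cut weights sum to at most $2w(S)$.*

*Proof.* While a part is not solid, split it along a violating set $Q$. Both new parts have cut weight above $1/2$, so they are nonempty and the process ends. By (1), each split raises the total cut weight by at most $1/4$.

If no split occurs, we are done. Otherwise, suppose there are $N$ final parts with total cut weight $W$. Then $N/2\le W\le w(S)+N/4$. Hence $N\le4w(S)$ and $W\le2w(S)$. ∎

**Lemma B.2.** *For $j\ge1$, the variable $Z^{(j)}=\max\{\epsilon(S):S\text{ solid},\ w(S)\le j\}$ satisfies $\mathbb EZ^{(j)}\lesssim\ell jr$.*

*Proof.* For nonempty $U$ with $w(U)\le1/8$, define
$$
Z_U=\max\{\epsilon(S\cap U):S\text{ solid},\ w(S)\le j\},\qquad\zeta(U)=\mathbb EZ_U .
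$$
Then $\operatorname{Var}Z_U\le|U|$. Let $S^*=S^*(\epsilon)$ be a maximizer. Apply Theorem 4.1 to $T=S^*\cap U$, which has $w(T)\le2j$. Let $\zeta'$ be the largest value of $\zeta(Q)$ over the resulting cells, or zero if there are none. Every outcome $\epsilon$ falls into one of two cases.

*Case 1: $w(S^*\cap Q)\le1/2$ for all cells $Q$.* Then $w(A_Q)\le5/8$ for all cells, so the sets $A_Q$ form a packing. Lemma A.1 gives $Z_U\le\xi_1$, where
$$
\xi_1=\Big(\epsilon(T)-\sum_Q|\epsilon(A_Q)|\Big)_++Y+18r\sum_Qw(A_Q).
$$

*Case 2: $w(S^*\cap Q)>1/2$ for some cell $Q$.* Since $S^*$ is solid, $w(S^*\setminus Q)\le1/2$. Thus $T\setminus Q=(S^*\setminus Q)\cap U$ has cut weight at most $5/8$. It follows that $Z_U\le Z_Q+X\le\zeta'+\xi_2$, where
$$
\xi_2=X+\Big(\sum_{Q'}\big(Z_{Q'}-\zeta(Q')\big)^2\Big)^{1/2}.
$$

Both $\xi_1$ and $\xi_2$ are defined and nonnegative on all outcomes. Theorem 4.1 gives $\mathbb E\xi_1\lesssim\ell jr$. Since the cells are disjoint, $\mathbb E\xi_2\le2r+\sqrt n\le6r$.

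By the inequalities of Markov and Chebyshev, each of the events
$$
\xi_1>4\mathbb E\xi_1,\qquad\xi_2>24r,\qquad Z_U<\zeta(U)-8r
$$
has probability at most $1/4$. At an outcome that avoids all three, the two cases give
$$
\zeta(U)\le\max\{c_1\ell jr,\ \zeta'\}+32r \tag{14}
$$
for an absolute constant $c_1$.

Iterate (14) from $U=V$, each time passing to a cell that attains $\zeta'$ and stopping if there is none. A set of size $un$ is replaced by one of size at most $u^2n/2$. After $t$ steps the size is at most $2^{1-2^t}n$. For $t=\lceil\log_2L\rceil$ this is at most $r$, so the last set has $\zeta\le r$. Therefore
$$
\mathbb EZ^{(j)}=\zeta(V)\le c_1\ell jr+r+32r\lceil\log_2L\rceil\lesssim\ell jr.\qquad∎
$$

*Proof of Theorem 4.2.* The inequality $r\le\bar r$ follows from $\mathcal H\subseteq\bar{\mathcal H}$.

Let $Z^*=\sup_jZ^{(j)}/j$, where $j$ ranges over $1,2,4,\dots$. Lemma B.2 and $\operatorname{Var}Z^{(j)}\le n$ give
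$$
\mathbb EZ^*\le\sup_j\frac{\mathbb EZ^{(j)}}j+\sum_j\frac{\sqrt n}j\lesssim\ell r .
$$
A solid set satisfies $\epsilon(S)\le(1+2w(S))Z^*$. By Lemma B.1, every set satisfies $\epsilon(S)\le(1+8w(S))Z^*$.

For $h\in\bar{\mathcal H}$, let $S_t=\{v:h_v>t\}$. Then $\int_{-1}^1w(S_t)\,dt\le2$, and so
$$
\langle\epsilon,h\rangle=-\epsilon(V)+\int_{-1}^1\epsilon(S_t)\,dt\le-\epsilon(V)+18Z^* .
$$
Taking the maximum over $h$ and then expectations gives $\bar r\le9\,\mathbb EZ^*\lesssim\ell r$. ∎

## C Regret analysis

We now return to the original weights and budget.

### C.1 The proofs of Lemma 3.2, Theorem 5.1 and Corollary 5.2

*Proof of Lemma 3.2.* Let $R_t=\mathbb EH(g_{\le t},\epsilon)$ and $R^\pm=\mathbb EH(g_{<t},\pm1,\epsilon)$. Whichever node is presented, $R_{t-1}=(R^++R^-)/2$. Convexity gives
$$
R_t\le\frac{1+g_t}2R^++\frac{1-g_t}2R^-=R_{t-1}+g_tx_t .
$$
Sum over $t$. ∎

*Proof of Theorem 5.1.* Since $\sum_{c\in J_t}\psi_t(c)=1+|J_t|\tau_t$, every class $c$ satisfies
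$$
\langle\nabla_t,\mathbf e_c-\psi_t\rangle
=\mathbf 1\{c=y_t\}-(\psi_t(y_t)-\tau_t)+\frac{\mathbf 1\{c\notin J_t\}}{|J_t|}
\ge\mathbf 1\{c=y_t\}-q_t(y_t).
$$
Fix $f\in\mathcal F_\lambda$ and let $h_i(v)=\sigma_i(f(v))$. Every edge cut by $h_i$ is cut by $f$, so $h_i\in\mathcal H$. Taking $c=f(v_t)$ and using (4), we obtain
$$
\sum_t\big[1-q_t(y_t)-\mathbf 1\{f(v_t)\ne y_t\}\big]
\le\frac2{\bar k}\sum_i\sum_tg_{t,i}\big(h_i(v_t)-x_{t,i}\big). \tag{15}
$$
By Lemma 3.2 and the hypothesis, each inner sum is at most $\mathbb EH(\epsilon)+b$. This holds along every play and for all $f$ simultaneously. Finally, $1-q_t(y_t)$ is the conditional probability of a mistake in round $t$. ∎

*Proof of Corollary 5.2.* For the upper bound, take $H(g)=\max_{h\in\mathcal H}\langle g,h\rangle$ and $b=0$, so that $\mathbb EH(\epsilon)=2r$.

For the lower bound, assign independent uniform labels from two classes, identified with $\pm1$. Every learner makes at least $n/2$ mistakes in expectation. A labeling $h\in\mathcal H$ makes $(n-\langle\epsilon,h\rangle)/2$ mistakes, so the best one makes $n/2-r$ in expectation. ∎

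### C.2 Exponential potentials

**Lemma C.1.** *The potential (5) satisfies $\mathbb EH(\epsilon)\le\sum_Qe^{-a_Q/2}\sqrt{|Q|}$. If $h=\sum_Qu_Q\mathbf 1_Q$ with all $|u_Q|\le2$, then for every $g$,*
$$
\langle g,h\rangle\le H(g)+2\sum_Q|u_Q|\sqrt{a_Q|Q|}.
$$

*Proof.* The first claim follows from $\mathbb E\cosh(\eta_Q\epsilon(Q))=\cosh(\eta_Q)^{|Q|}\le e^{a_Q/2}$.

For the second, fix $Q$ and put $z=\eta_Q|g(Q)|$. It suffices to show that $|u_Q|(z-2a_Q)\le e^{-a_Q}\cosh z$. This is clear if $y=z-2a_Q\le0$. Otherwise $e^{-a_Q}\cosh z\ge e^{y+1}/2\ge e^2y/2\ge2y$. Divide by $\eta_Q$ and sum over $Q$. ∎

**Lemma C.2.** *Suppose $G$ is connected and all edge weights are at least one. In $O(m+n)$ operations one can construct a potential of the form (5), with each node in $O(\log n)$ sets, such that*
$$
\mathbb EH(\epsilon)\lesssim\sqrt{n(1+\lambda)},\qquad
\langle g,h\rangle-H(g)\lesssim\sqrt{n(1+\lambda)}
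$$
*for all $g$ and all $h\in\bar{\mathcal H}$. In particular, $\bar r\lesssim\sqrt{n(1+\lambda)}$.*

*Proof.* List the nodes in depth-first order of a spanning tree. The traversal uses each tree edge twice, so every $h\in\bar{\mathcal H}$ has total variation at most $4\lambda$ along the list.

Let $n_0=\min\{n,\lceil1+\lambda\rceil\}$. Split the list into $n_0$ nearly equal intervals of level $0$, and halve the intervals recursively until they are singletons. Level $i$ has at most $2^in_0$ intervals, each of size at most $2n/(2^in_0)$. Give these intervals the parameter $a_Q=2(i+1)$.

At level $0$, let $u_Q$ be the value of $h$ at the first node of $Q$. At later levels, let $u_Q$ be that value minus the value at the first node of the parent interval. Then $h=\sum_Qu_Q\mathbf 1_Q$ and $|u_Q|\le2$.

The sum of $|u_Q|$ is at most $n_0$ at level $0$. Later levels exist only if $n_0<n$, and at each of them the sum is at most $4\lambda\le4n_0$. By Lemma C.1, both quantities in the statement are at most
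$$
\sum_{i\ge0}\Big(2^ie^{-(i+1)}+8\sqrt{2(i+1)}\Big)\,n_0\sqrt{\frac{2n}{2^in_0}}\lesssim\sqrt{nn_0}.
$$
For the last claim, put $g=\epsilon$, maximize over $h$ and take expectations. ∎

### C.3 The proof of Theorem 5.3

Each sample in (3) needs two linear programs, giving $2n\bar k\le4kn$ programs per round.

The sampled half-difference lies in $[-1,1]$, because $\bar{\mathcal H}\subseteq[-1,1]^V$. Conditionally on the history and $v_t$, the estimate $\hat x_{t,i}$ therefore satisfies $\mathbb E|\hat x_{t,i}-x_{t,i}|\le n^{-1/2}$.

Inequality (15) holds for arbitrary scores, in particular for the estimates. Lemma 3.2 holds for the exact scores along the realized feedback. Since $|g_{t,i}|\le1$, these facts give
$$
\mathrm{Reg}\le2\,\mathbb EH(\epsilon)+2\sqrt n=4\bar r+2\sqrt n\le12\bar r .
$$
Theorem 4.2 bounds this by $O(\ell r)$. By Corollary 5.2, $r\le\mathrm{Reg}^*$ and $4n/r\le16n/\mathrm{Reg}^*$. Since $\mathrm{Reg}^*\le n$, it follows that $\ell\lesssim\ln\ln(16n/\mathrm{Reg}^*)$, which proves the first bound. Lemma C.2 gives the second. ∎

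### C.4 The proof of Theorem 5.4

We use the hierarchy of Räcke et al. (2014), with the running time obtained by Peng (2016).

> For a connected graph with polynomially bounded positive integer weights, a randomized $\tilde O(m)$-time algorithm returns an edge-weighted rooted tree of height $O(\log n)$ with leaf set $V$. With probability at least $1-1/n$, for every $S\subseteq V$, the minimum tree cut separating $S$ from $V\setminus S$ has weight between $w(S)$ and $O(\log^4n)\,w(S)$.

Identify each tree node with the set $Q$ of leaves below it. Use these sets in (5), with $a_Q=4\ln n$. Lemma C.1 gives $\mathbb EH(\epsilon)=O(1)$.

Suppose the construction succeeds. Then the tree edge above $Q$ has weight at least $w(Q)$. Given $h\in\mathcal H$, extend it to a $\pm1$ labeling of the tree along a minimum cut. Let $u_Q$ be the label of $Q$ minus the label of its parent, and at the root let it be the label itself. Then
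$$
h=\sum_Qu_Q\mathbf 1_Q,\qquad|u_Q|\le2,\qquad\sum_{Q:\,u_Q\ne0}w(Q)=O(\lambda\log^4n).
$$
Sets at the same depth are disjoint. Applying Lemma A.2 at each depth gives
$$
\sum_Q|u_Q|\sqrt{a_Q|Q|}=O\big(\sqrt{\log n}\,(\log n+\log^4n)\,r\big).
$$
Lemma C.1, Theorem 5.1 and Corollary 5.2 now bound the regret by $O(\mathrm{Reg}^*\log^{4.5}n)$. Failure of the construction adds at most one.

Run a second copy of CutONL with the potential of Lemma C.2. Its regret is $O(\sqrt{n(1+\lambda)})$. Mix the two prediction distributions by exponential weights, using the losses $1-q_t(y_t)$. The mixture's cumulative loss exceeds that of either copy by at most $\sqrt{(n\ln2)/2}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). By (2) and Corollary 5.2, both bounds absorb this term.

Each node belongs to $O(\log n)$ sets, so evaluating (6) and updating the counters for all $\bar k$ scores takes $O(k\log n)$ operations, counting an exponential as one operation. Steps 2 and 5 of the algorithm are fast Walsh–Hadamard transforms, and step 3 needs one sort. Together they take $O(k\log k)$ operations. The counters occupy $\tilde O(kn)$ words. ∎
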